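\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\VD}{V_{\mathrm{Dis}}}
\newcommand{\VW}{V_{\mathrm{Wang}}}
\newcommand{\VC}{V_{\mathrm{Coh}}}
\newcommand{\VX}{V_{\mathrm{Cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Coherent Pricing with Hidden Probability Weighting]{The Value of Coherent Pricing in Monopoly Insurance Markets with Hidden Probability Weighting}
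\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A risk-neutral monopolist posts a law-invariant premium principle. Policyholders with a common bounded loss $X$ and privately known distortion risk measures then choose no-sabotage indemnities. We determine how much profit the insurer can lose by using a distortion premium principle in place of the best coherent one. For every non-constant $X$, the worst-case ratio of the two equilibrium profits, over all populations with concave weighting functions, is finite. It equals $\ln(e+D(X))$ up to an additive constant and a doubly logarithmic term, where $D(X)$ is an explicit index of the loss distribution. Types need not be ordered, and their distribution is arbitrary. With one extra term, the upper bound also covers inverse-S weighting functions that agree with their concave envelopes on a common tail of the loss. For arbitrary weighting, the ratio is at most doubly logarithmic in the maximal loss divided by profit, and this is sharp to first order. Convex principles, in contrast, can earn an unbounded multiple for every loss with at least three possible values. Finally, for one known continuous weighting function and a continuous loss with full support, coherent pricing extracts all gains from trade exactly when the function is concave or there are no gains. We solve the inverse-S case, in which the equilibrium deductible is inefficiently high.
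\end{abstract}

\maketitle

%============================================
\section{Introduction}

A monopolist insurer commits to a pricing rule, and its clients then decide what to buy. Models of this interaction confine the rule to a class fixed in advance, very often the distortion premium principles of \citet{Wang96}. Such a principle prices each loss layer separately, which makes the analysis tractable. It also rules out any discount for buying several layers together, although such discounts are a monopolist's basic tool against clients whose preferences it cannot observe. This paper measures the profit lost through the restriction.

The Stackelberg, or Bowley, approach to insurance goes back to \citet{CG85}. \citet{CYZ19} solve the game for a policyholder who uses a concave distortion or Value-at-Risk, and \citet{BG23} and \citet{GZ24} relate equilibria to Pareto optima. Our starting point is \citet{AGLS26}, who allow a weighting function of any shape. Their insurer knows this function, and a distortion premium principle collects all gains from trade, so no other rule can do better. Private information has been treated for two types \citep{BZ22} and for one-dimensional families of ordered types \citep{GMSZ23,GLS25}. \citet{AG26} characterize implementable menus on arbitrary type spaces. Empirical weighting functions, such as those of \citet{TK92}, cross one another. We know of no earlier profit guarantee for distortion pricing against general populations of this kind.

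In the language of mechanism design, the insurer sells a continuum of goods, one for each layer. Already with two goods, general menus can earn infinitely more than separate prices \citep{HN19}. With $n$ goods and buyers who may combine offers, the gap is of order $\log n$ \citep{BCKW15,CTT19}. A gap of order at least $\log\log n$ persists for additive buyers whose values are ordered across goods \citep{CRTT22}. These bounds grow with $n$, so they give no guarantee for a continuously distributed loss.

We keep the market of \citet{AGLS26} and make two changes. The weighting function is private information, drawn from an arbitrary distribution. The insurer may post any law-invariant coherent premium principle \citep{ADEH99}. Coherence is the natural requirement when clients can split or rescale their orders.

Our main result (Theorem \ref{ThMain} and Corollary \ref{CorMain}) treats each bounded loss $X$ separately. Over all strongly risk-averse populations, the largest ratio of coherent profit to distortion profit is finite and grows like $\ln D(X)$, with leading constant one. The index $D(X)$ is an explicit integral of the stop-loss transform, and it takes the place of the number of goods. It equals $1$ for a uniform loss, although that loss has a continuum of layers. The upper bound only needs the weighting functions to agree with their concave envelopes on a common tail, so it extends to inverse-S populations with this property.

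Two further theorems show that the hypotheses are needed. For arbitrary weighting functions the ratio is unbounded even for a uniform loss, but it obeys a sharp doubly logarithmic bound in the maximal loss divided by profit (Theorem \ref{ThAll}). For the convex principles of \citet{DG85}, which need not be positively homogeneous, the ratio is unbounded for every loss with at least three possible values, even with concave and ordered types (Theorem \ref{ThCvx}).

We then return to one known weighting function. Here a concave distortion is exactly optimal among coherent principles. Under continuity assumptions, the equilibrium is efficient with no gain to the policyholder, as in \citet{AGLS26}, only if the weighting function is concave or there are no gains from trade (Theorem \ref{ThPO}). For inverse-S weighting we find all equilibrium contracts. They have inefficiently high deductibles (Theorem \ref{ThISS}).

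The proofs borrow three ideas. Averaging over rescalings of one price list is due to \citet{BCKW15} and \citet[Lemma 3.1]{CTT19}. Our partition of the layers is a discretizing sequence, a device from interpolation theory \citep[see][]{GP03}. The proof of Theorem \ref{ThCvx} adapts the construction of \citet{HN19}. The rescaling argument normally needs a layer-by-layer price that approximates the given price on all contracts, and with infinitely many layers no such price need exist. We replace it with a weak-type inequality that follows from law invariance, and a truncation that depends on the type.

Section \ref{SecModel} sets up the market. Section \ref{SecHidden} compares equilibrium profits under hidden weighting, and Section \ref{SecPO} studies efficiency under known weighting. Section \ref{SecEx} gives examples and Section \ref{SecCon} concludes. The main proofs are in Appendix \ref{App}.

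%============================================
\section{Problem Formulation}\label{SecModel}

Let $B(\mathcal F)$ be the space of bounded random variables on a non-atomic probability space $(\Omega,\mathcal F,\p)$. The loss $X$ is non-constant and takes values in $[0,M]$. Its distribution is known and is the same for all policyholders. We write $F_X$ for its distribution function, $F_X^{-1}$ for its left-continuous quantile function, and $S=1-F_X$.

\subsection{Preferences}
A \emph{distortion function} is a non-decreasing map $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$. It need not be continuous. The associated risk measure is the Choquet integral $\rho_T(Z)=\int Z\,d\,T\circ\p$.

A \emph{population} is a probability space $(\Theta,\mu)$ together with distortion functions $T_\theta$ such that $T_\theta(s)$ is jointly measurable in $(\theta,s)$. A policyholder of type $\theta$ minimizes $\rho_{T_\theta}$. The insurer knows the population but does not observe $\theta$. A type is weakly risk averse if $T_\theta(s)\ge s$ for all $s$, and strongly risk averse if $T_\theta$ is concave.

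\begin{definition}
Let $\delta\in(0,1]$. A distortion function $T$ is $\delta$-tail concave if it agrees on $[0,\delta]$ with its least concave majorant $\overline T$.
\end{definition}

The case $\delta=1$ is strong risk aversion. Every inverse-S-shaped function is $\delta$-tail concave for some $\delta>0$ (see Section \ref{SecPO}).

\subsection{Premium Principles and Contracts}
Indemnities satisfy the no-sabotage condition. That is, they belong to the set $\cI_L$ of non-decreasing $1$-Lipschitz functions $I$ on $[0,M]$ with $I(0)=0$.

\begin{definition}
A premium principle is a law-invariant, monotone and translation-invariant map $\Pi:B(\mathcal F)\to\mathbb R$ with $\Pi(0)=0$. It is called
\begin{enumerate}
\item a distortion principle if $\Pi=\rho_g$ for a distortion function $g$;
\item a Wang principle if $\Pi=\rho_g$ for a concave distortion function $g$;
\item convex if it is a convex map;
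\item coherent if it is convex and positively homogeneous.
\end{enumerate}
\end{definition}

By the theorem of \citet{Kus01}, a premium principle is coherent if and only if
\begin{equation}\label{Kus}
\Pi=\sup_{g\in\mathcal G}\rho_g
\end{equation}
for a non-empty family $\mathcal G$ of concave distortion functions. No continuity assumption is needed \citep{JST06,Svi10}.

\subsection{A Sequential-Move Game}
The insurer posts a principle $\Pi$ from a given class. Type $\theta$ then selects a \emph{best response}, that is, a minimizer of
\[
\rho_{T_\theta}\big(X-I(X)\big)+\Pi\big(I(X)\big),\qquad I\in\cI_L .
\]
The insurer's \emph{margin} on $I$ is $\Pi(I(X))-\E[I(X)]$. Let $P_\theta(\Pi)$ be the largest margin among the best responses of $\theta$. Ties are thus broken in the insurer's favour, as in \citet{AGLS26}. Expected profit is
\[
V^{In}(\Pi)=\int_\Theta P_\theta(\Pi)\,d\mu(\theta).
\]

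\begin{definition}
A Stackelberg equilibrium for a class of principles consists of a maximizer $\Pi^*$ of $V^{In}$ over that class and, for each $\theta$, a best response with margin $P_\theta(\Pi^*)$. The equilibrium profits for the four classes above are denoted by $\VD$, $\VW$, $\VX$ and $\VC$.
\end{definition}

Clearly $0\le\VW\le\VD$ and $\VW\le\VC\le\VX$.

%============================================
\section{Stackelberg Equilibria with Hidden Probability Weighting}\label{SecHidden}

\subsection{The Policyholder's Problem}
We identify $I\in\cI_L$ with its derivative $k=I'$, a measurable function with values in $[0,1]$. Put
\[
Y=\{y\in[0,M]:0<S(y)<1\},\qquad \ip{f}{k}=\int_Y f(S(y))\,k(y)\,dy,\qquad v_\theta(s)=T_\theta(s)-s .
\]
Write $p(k)$ for the margin on $k$. The standard identity $\rho_g(I(X))=\int_0^M g(S(y))k(y)\,dy$ \citep[see][]{Assa15} shows that type $\theta$ maximizes the gain
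\begin{equation}\label{Gain}
\ip{v_\theta}{k}-p(k).
\end{equation}
For a distortion principle, $p(k)=\ip{W}{k}$, where $W(s)=g(s)-s$ is the \emph{loading}. The gain can then be maximized layer by layer, which gives the following lemma.

\begin{lemma}\label{LemLayer}
\begin{enumerate}
\item If $W\ge0$, then $P_\theta(\rho_g)=\ip{W\One_{\{v_\theta\ge W\}}}{1}$.
\item Let $f$ be measurable, with $q\,\mu\big(v_\theta(s)\ge q\big)\le f(s)$ for all $q\ge0$ and $s\in(0,1)$. Then $\VD\le\ip{f}{1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The best responses are those $k$ that equal $1$ almost everywhere on the layers with $v_\theta>W$, and $0$ almost everywhere on those with $v_\theta<W$. This proves (1). For any $g$ it also gives $P_\theta(\rho_g)\le\ip{W^+\One_{\{v_\theta\ge W\}}}{1}$, and integration over $\theta$ proves (2).
\end{proof}

\subsection{The Insurer's Problem}

\begin{proposition}\label{PropEx}
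For every population and each of the four classes, $V^{In}$ is well defined and a Stackelberg equilibrium exists.
\end{proposition}

\begin{proof}
See Appendix \ref{AppEx}.
\end{proof}

The comparison between classes depends on the loss through one number.

\begin{definition}
For $t\in(0,1)$, let $A(t)=\E[(X-F_X^{-1}(t))^+]$ and $B(t)=\E[(F_X^{-1}(t)-X)^+]$. The layer dimension of $X$ is
\[
D(X)=\int_0^1\frac{A(t)\,B(t)}{\big(tA(t)+(1-t)B(t)\big)^2}\,dt .
\]
\end{definition}

The index is unchanged by shifting or scaling $X$. It equals $0$ for a two-point loss and $1$ for a uniform loss. Lemma \ref{LemBlocks} shows that it is always finite, with
\begin{equation}\label{Dbound}
D(X)\le 2\ln\frac{M}{2\,\E|X-F_X^{-1}(1/2)|}.
\end{equation}
We also use the share of expected loss carried by the tail layers,
\[
\omega(\delta)=\int_Y S(y)\One_{\{S(y)\le\delta\}}\,dy\Big/\int_Y S(y)\,dy .
\]
We have $\omega(1)=1$. If $F_X$ is continuous, then $\omega(\delta)>0$ for every $\delta>0$.

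\begin{theorem}\label{ThMain}
Let $N=2+5D(X)$.
\begin{enumerate}
\item Suppose that all types are $\delta$-tail concave, that $\omega=\omega(\delta)>0$, and that $\VC>0$. Then $\VW>0$, and the ratio $\Gamma=\VC/\VW$ satisfies
\begin{equation}\label{Main}
\Gamma\le 2+\ln(2N\Gamma)+\ln\Big(2+\ln\frac{2N\Gamma}{\omega}\Big).
\end{equation}
In particular, $\Gamma\le\ell+2\ln\ell+C$, where $\ell=\ln(e+D(X))+\ln\ln(e/\omega)$ and $C$ is a universal constant.
\item Let $n\ge2$ be an integer with $D(X)\ge2n\ln(2n^2)$. Then there is a population of $n$ equally likely, strongly risk-averse types for which $\VC\ge\VD\,\ln n>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{CorMain}
Let $\Gamma^*(X)$ be the supremum of $\VC/\VD$ over all strongly risk-averse populations with $\VD>0$, and let $\ell=\ln(e+D(X))$. There is a universal constant $C$ such that, for every non-constant bounded loss,
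\[
\ell-\ln\ell-C\ \le\ \Gamma^*(X)\ \le\ \ell+2\ln\ell+C .
\]
The same holds with $\VW$ in place of $\VD$.
\end{corollary}

\begin{proof}
Both results are proved in Appendices \ref{AppUp} and \ref{AppLow}.
\end{proof}

The guarantee depends neither on the number of types nor on their distribution. It is delivered by a concave pricing distortion, while the lower bound holds against every pricing distortion. In the worst-case population, all types value full insurance equally but worry about different parts of the loss distribution. A maximum of $n$ mixtures of the mean and Tail Value-at-Risk (TVaR) sells them full insurance at exactly that value.

\subsection{The Roles of Tail Concavity and Homogeneity}
The next theorem places no restriction on the weighting functions.

\begin{theorem}\label{ThAll}
Whenever $\VC>0$, put $\Lambda=\ln\ln(eM/\VC)$.
\begin{enumerate}
\item For every population with $\VC>0$, we have $\VW>0$, and $\Gamma=\VC/\VW$ satisfies
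\[
\Gamma-\ln\Gamma\le\Lambda+1+\ln2 .
\]
\item For $X$ uniform on $[0,1]$, there is a sequence of finite, weakly risk-averse populations along which $\Lambda\to\infty$ and $\VC/\VD\ge\Lambda-\ln\Lambda-O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{AppAll}.
\end{proof}

Part (2) shows that no bound in terms of $D(X)$ alone holds for all weighting functions. The bound also fails without positive homogeneity.

\begin{theorem}\label{ThCvx}
Suppose that the support of $X$ has at least three points. Then $\VX/\VD$ is unbounded over finite populations of strongly risk-averse types with $T_1\le T_2\le\cdots$.
\end{theorem}

\begin{proof}
See Appendix \ref{AppCvx}.
\end{proof}

%============================================
\section{Pareto Efficiency under Coherent Pricing}\label{SecPO}

In this section there is a single known type $T$, and $v(s)=T(s)-s$. By translation invariance, a contract is Pareto optimal if and only if its indemnity maximizes the total gain $\ip{v}{k}$ \citep[see][Proposition 4.1]{AGLS26}. The maximal gain is $\ip{v^+}{1}$. \citet{AGLS26} show that $\VD=\ip{v^+}{1}$, with a pricing distortion that need not be concave.

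\begin{assumption}\label{Cont}
$T$ is continuous, and $F_X$ is continuous and strictly increasing on $[0,M]$ with $F_X(0)=0$.
\end{assumption}

\begin{theorem}\label{ThPO}
With a single type, $\VC=\VW$, and the coherent and Wang classes have the same equilibrium contracts. Under Assumption \ref{Cont}, the following also hold for these contracts.
\begin{enumerate}
\item They are Pareto optimal and leave no gain to the policyholder if and only if $T$ is concave or $T(s)\le s$ for all $s$.
\item If $T(s)>s$ for some $s$ and $T(t)\le t$ for some $t\in(0,1)$, then none of them is Pareto optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{AppPO}.
\end{proof}

Call a continuous $T$ \emph{inverse-S-shaped} if it is continuously differentiable on $(0,1)$, if $T'$ is strictly decreasing on $(0,t_0)$ and strictly increasing on $(t_0,1)$ for some $t_0\in(0,1)$, and if $T'(0+)>1$ and $T'(1-)>1$. Let
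\[
\varphi(s)=\frac{T(s)-s}{1-s}.
\]
As shown in Appendix \ref{AppISS}, $\varphi$ increases strictly up to a point $t_*<t_0$ and decreases strictly afterwards, crossing zero at a point $t_1$. The envelope $\overline T$ equals $T$ on $[0,t_*]$ and is affine on $[t_*,1]$. The efficient contract has deductible $F_X^{-1}(1-t_1)$. For $\tau\in[t_*,t_1]$, define
\[
g_\tau(s)=\min\big\{\overline T(s),\ s+\varphi(\tau)(1-s)\big\},\qquad
\Phi(\tau)=\int_{F_X^{-1}(1-\tau)}^M\big[g_\tau(S(y))-S(y)\big]\,dy .
\]

\begin{theorem}\label{ThISS}
Let Assumption \ref{Cont} hold and let $T$ be inverse-S-shaped. The equilibrium contracts for the coherent class are exactly those with indemnity $I(x)=(x-F_X^{-1}(1-\tau))^+$ and premium $\rho_{g_\tau}(I(X))$, where $\tau$ maximizes $\Phi$ on $[t_*,t_1]$. Every maximizer satisfies $\tau<t_1$, so the deductible exceeds the efficient one. If $X$ has a bounded density, then $\tau>t_*$ and the policyholder's gain is strictly positive.
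\end{theorem}

\begin{proof}
See Appendix \ref{AppISS}.
\end{proof}

Concavity ties the prices of different layers together. To sell a layer with exceedance probability above $t_*$, the insurer must cut the price of some rarer layers as well. It therefore restricts coverage, even though it is fully informed.

%============================================
\section{Examples}\label{SecEx}

\subsection{Uniform Losses}
For $X$ uniform on $[0,1]$, we have $A(t)=(1-t)^2/2$ and $B(t)=t^2/2$. Hence $D(X)=1$, $N=7$ and $\omega(\delta)=\delta^2$. Inequality \eqref{Main} gives $\VC\le9\,\VW$ for every strongly risk-averse population. It gives $\VC\le10\,\VW$ for every population of concave types and inverse-S types with $t_*\ge0.01$. We have not optimized these constants.

\subsection{Capped Pareto Losses}
Let $S(y)=\min\{1,y^{-2}\}$ for $y<M$, and $S(M)=0$. Put $s=1-t$. For $s<M^{-2}$ we have $A=0$. For larger $s$,
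\[
A=\sqrt s-1/M,\qquad B=(1-\sqrt s)^2/\sqrt s .
\]
Without the term $1/M$, the integrand of $D(X)$ is exactly $1/(4s)$. It follows that $D(X)\sim\frac12\ln M$ as $M\to\infty$, and Corollary \ref{CorMain} gives $\Gamma^*(X)\sim\ln\ln M$.

\subsection{An Inverse-S Policyholder}
Let $X$ be uniform on $[0,1]$ and let $T(s)=s+s(1-s)(1-2s)$. Then $t_*=1/4$ and $t_1=1/2$. With $\tau=1/4+\eta$,
\[
\Phi'(\tau)=\big(\tfrac34-\eta\big)\big(\tfrac18-2\eta^2\big)-6\eta^2,
\]
which vanishes at $\eta\approx0.105$. Coherence raises the deductible from $0.5$ to about $0.645$. The insurer keeps about $76.5\%$ of the maximal gain, the policyholder receives $7.4\%$, and $16.1\%$ is lost.

%============================================
\section{Conclusion}\label{SecCon}

With a bounded loss and hidden concave weighting, a distortion premium principle secures a fraction of the best coherent profit that depends only on the loss distribution. The layer dimension determines the worst-case fraction to first order. No such guarantee holds against convex principles once the loss has three possible values. With known inverse-S weighting and a continuous loss with full support, coherence is enough to make the monopoly inefficient.

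We have compared equilibrium profits under hidden weighting, but we have not described the optimal coherent principle for a given population. That description, and the exact value of $\Gamma^*(X)$ for a uniform loss, remain open.

%============================================
\appendix
\section{Proofs of Main Results}\label{App}

\subsection{Proof of Proposition \ref{PropEx}}\label{AppEx}
The set $\cI_L$ is compact in the supremum norm, and all premium principles and distortion risk measures are $1$-Lipschitz in that norm. Hence best responses exist and $P_\theta(\Pi)$ is attained. Two applications of the measurable maximum theorem \citep[Theorem 18.19]{AB06} show that it is measurable in $\theta$. Also $|P_\theta(\Pi)|\le M$.

Let $(\Pi_n)$ be a maximizing sequence in one of the classes. By the Arzel\`a--Ascoli theorem, we may assume that the maps $I\mapsto\Pi_n(I(X))$ converge uniformly on $\cI_L$. The limit comes from a principle $\Pi$ in the same class. For distortion and Wang principles, this follows from Helly's selection theorem and dominated convergence. For convex and coherent principles, take a pointwise cluster point of $(\Pi_n)$, which exists by Tychonoff's theorem and inherits the axioms.

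Limit points of best responses to $\Pi_n$ are best responses to $\Pi$. Thus $\limsup_nP_\theta(\Pi_n)\le P_\theta(\Pi)$, and Fatou's lemma shows that $\Pi$ is optimal. \qed

\subsection{Three Lemmas}\label{AppPre}
The loadings of Wang principles form the set
\[
\cW=\{W:[0,1]\to\mathbb R\ \mid\ W\text{ is concave},\ W(0)=W(1)=0,\ W(s)\le1-s\}.
\]
We work with odds. For $s\in(0,1)$, put
\[
\sigma=\frac{s}{1-s},\qquad \hat f(\sigma)=\frac{f(s)}{1-s}.
\]
Let $m_k$ be the image of the measure $k(y)(1-S(y))\,dy$ on $Y$ under $y\mapsto S(y)/(1-S(y))$, and let $m=m_1$. These are measures on $(0,\infty)$ with $m_k\le m$ and total mass at most $M$. Moreover,
\[
\ip{f}{k}=\int\hat f\,dm_k .
\]

For $W\in\cW$, concavity shows that $\hat W$ is non-decreasing and that $\hat W(\sigma)/\sigma=W(s)/s$ is non-increasing. Also $0\le\hat W\le1$. Hence
\begin{equation}\label{QC}
\hat W(r)\min\{\sigma/r,1\}\le\hat W(\sigma)\le\hat W(r)\max\{\sigma/r,1\},\qquad r,\sigma>0 .
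\end{equation}
Define
\[
\psi(r)=\int\min\{\sigma,r\}\,dm(\sigma),\qquad \chi(r)=\frac{\psi(r)}{r},\qquad \xi_r(\sigma)=\frac{\min\{\sigma,r\}}{\psi(r)} .
\]
The function $\psi$ is concave and increases from $\psi(0)=0$ to $\psi(\infty)=\int_YS$. The function $\chi$ decreases from $\chi(0):=\int_Y(1-S)$ to $0$. Both monotonicity statements are in the weak sense. We have $\int\xi_r\,dm=1$ and
\begin{equation}\label{Tails}
\int_{(0,r]}\sigma\,dm\le\psi(r),\qquad m((r,\infty))\le\chi(r).
\end{equation}
If $0\le\lambda\xi_r\le1$, then $\lambda\xi_r=\hat W$ for some $W\in\cW$. This $W$ is a multiple of $\min\{s/r,1-s\}$, the loading of a mixture of the mean and a TVaR.

Fix $K>1$ and put $r_0=0$. Let $r_j$ be the smallest $r>r_{j-1}$ such that
\[
\psi(r)\ge K\psi(r_{j-1})\quad\text{and}\quad\chi(r)\le\chi(r_{j-1})/K,
\]
as long as such an $r$ exists. Since $\psi$ is bounded, this produces a finite number $n_K\ge1$ of points. They cut $(0,\infty)$ into \emph{blocks} $J_j=(r_{j-1},r_j]$ for $j\le n_K$, and a last block $(r_{n_K},\infty)$. Put $r_{n_K+1}=\infty$. By continuity and minimality, each block satisfies
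\begin{equation}\label{Alt}
\psi(r_j)\le K\psi(r_{j-1})\qquad\text{or}\qquad\chi(r_{j-1})\le K\chi(r_j).
\end{equation}
The first block satisfies the second alternative. The last block satisfies the first, because $\chi(r)\to0$.

\begin{lemma}\label{LemBlocks}
We have $D(X)\le(n_K+1)\ln K$ and $n_2+1\le2+5D(X)$. Moreover, \eqref{Dbound} holds.
\end{lemma}

\begin{proof}
Let $\psi'(r)=m((r,\infty))$ be the right derivative, and let $\varepsilon(r)=r\psi'(r)/\psi(r)\in[0,1]$. Then
\[
d\ln\psi=\varepsilon\,\frac{dr}{r},\qquad -d\ln\chi=(1-\varepsilon)\,\frac{dr}{r}.
\]
For $r=(1-t)/t$ we have $A(t)=\int_{(0,r]}\sigma\,dm$ and $B(t)=m((r,\infty))$. Thus $\psi=A+rB$ and $\varepsilon=rB/(A+rB)$. A change of variables gives
\[
D(X)=\int_0^\infty\varepsilon(1-\varepsilon)\,\frac{dr}{r}.
\]
By \eqref{Alt}, each block contributes at most $\ln K$, which proves the first claim. Splitting the integral at $r=1$ gives
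\[
D(X)\le\ln\frac{\chi(0)}{\psi(1)}+\ln\frac{\psi(\infty)}{\psi(1)}.
\]
Here $\chi(0)+\psi(\infty)\le M$ and $\psi(1)=\int_Y\min\{S,1-S\}=\E|X-F_X^{-1}(1/2)|$. This proves \eqref{Dbound}.

Next, $\varepsilon=\psi'/\chi$, where $\psi'$ is non-increasing and $(1/\chi)'=(1-\varepsilon)/\psi\ge0$ almost everywhere. For $r<r'$ it follows that
\begin{equation}\label{Slow}
\varepsilon(r')-\varepsilon(r)\le\psi'(r')\int_r^{r'}\frac{1-\varepsilon(u)}{\psi(u)}\,du\le\int_r^{r'}\varepsilon(1-\varepsilon)\,\frac{du}{u}.
\end{equation}
Take $K=2$ and $1\le j<n_2$. Let $d_j$ be the contribution of $J_j\cup J_{j+1}$ to $D(X)$, and put $a=\inf_{J_j}\varepsilon$ and $b=\sup_{J_{j+1}}\varepsilon$. By construction,
\[
\int_{J_j}(1-\varepsilon)\,\frac{dr}{r}\ge\ln2,\qquad\int_{J_{j+1}}\varepsilon\,\frac{dr}{r}\ge\ln2 .
\]
Hence $d_j\ge(a+1-b)\ln2$. By \eqref{Slow}, also $d_j\ge b-a$. Therefore $d_j\ge\ln2/(1+\ln2)>2/5$. Since $\sum_jd_j\le2D(X)$, we obtain $n_2-1\le5D(X)$.
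\end{proof}

For the next two lemmas, fix a coherent principle $\Pi$. By \eqref{Kus}, its margin is
\[
p(k)=\sup_{W\in\cH}\ip{W}{k}
\]
for some non-empty $\cH\subseteq\cW$. Let $w$ be the pointwise supremum of $\cH$. Then $\hat w$ inherits \eqref{QC}, the two monotonicity properties, and the bounds $0\le\hat w\le1$.

\begin{lemma}\label{LemWeak}
For every $k$ and every $\lambda>0$,
\[
m_k(\{\hat w>\lambda\})\le\frac{p(k)}{\lambda},\qquad\int_{\{\hat w(\sigma)>\lambda\sigma\}}\sigma\,dm_k\le\frac{p(k)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Integrate the left inequality of \eqref{QC} and take the supremum over $\cH$. For every $r>0$, this gives
\[
p(k)\ge\hat w(r)\int\min\{\sigma/r,1\}\,dm_k .
\]
If $\hat w(r)>\lambda$, then $m_k([r,\infty))\le p(k)/\lambda$. The set $\{\hat w>\lambda\}$ is an increasing union of such intervals. If $\hat w(r)>\lambda r$, then $\int_{(0,r]}\sigma\,dm_k\le p(k)/\lambda$. The set $\{\hat w(\sigma)>\lambda\sigma\}$ is an increasing union of such intervals.
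\end{proof}

Write $P_\theta=P_\theta(\Pi)$, and let $k_\theta$ be a best response with $p(k_\theta)=P_\theta$.

\begin{lemma}\label{LemScale}
For each $\alpha\in(0,1]$, there is a measurable function $\theta\mapsto\Delta_\theta\ge0$ with $\int\Delta_\theta\,d\mu\le\VW\ln(1/\alpha)$ such that, for every $\theta$ and every $k$,
\begin{equation}\label{Scale}
P_\theta\le\Delta_\theta+\ip{v_\theta}{k_\theta-k}+2\alpha\ip{w}{k}.
\end{equation}
In particular, $\VC>0$ implies $\VW>0$.
\end{lemma}

\begin{proof}
Put $Q(0)=Q(1)=0$ and, for $s\in(0,1)$,
\[
Q(s)=\min\Big\{1-s,\ \inf_{0<t<1}w(t)\Big(\frac st+\frac{1-s}{1-t}\Big)\Big\}.
\]
Then $Q\in\cW$. By \eqref{QC} and the choice $t=s$, we have $w\le Q\le2w$. Define
\[
u_\theta(\beta)=\ip{(v_\theta-\beta Q)^+}{1}=\max_k\ip{v_\theta-\beta Q}{k},\qquad\Delta_\theta=u_\theta(\alpha)-u_\theta(1).
\]
Then
\[
\Delta_\theta=\int_\alpha^1\ip{\beta Q\,\One_{\{v_\theta\ge\beta Q\}}}{1}\,\frac{d\beta}{\beta}.
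\]
By Lemma \ref{LemLayer}, the bracket is the margin earned on $\theta$ by the Wang principle with loading $\beta Q$. This gives the bound on $\int\Delta_\theta\,d\mu$.

Since $p\le\ip{Q}{\cdot}$, we have $u_\theta(1)\le\ip{v_\theta}{k_\theta}-P_\theta$. Also $u_\theta(\alpha)\ge\ip{v_\theta}{k}-2\alpha\ip{w}{k}$. Subtracting gives \eqref{Scale}.

For an optimal $\Pi$, the choice $k=k_\theta$ yields $\VC\le\VW\ln(1/\alpha)+2\alpha M$. If $\VW=0$, letting $\alpha\to0$ gives $\VC=0$.
\end{proof}

\subsection{Proof of Theorem \ref{ThMain}(1)}\label{AppUp}
Let $\Pi$ be an optimal coherent principle, so that $\int P_\theta\,d\mu=\VC$. By Lemma \ref{LemScale}, $1\le\Gamma<\infty$. Use the blocks for $K=2$. By Lemma \ref{LemBlocks}, there are at most $N$ of them.

\medskip\noindent\emph{Step 1: One reference function for each block.}
If $J_j$ satisfies the first alternative in \eqref{Alt}, let $c_j=r_{j-1}$. Otherwise let $c_j=r_j$. In either case $0<c_j<\infty$. On $J_j$, define
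\[
\zeta_j(\sigma)=\frac{\max\{\sigma,c_j\}}{\psi(c_j)},\qquad h=\frac{\hat w}{\zeta_j}.
\]
Thus $\zeta_j(\sigma)=\sigma/\psi(r_{j-1})$ in the first case, and $\zeta_j=1/\chi(r_j)$ in the second. By \eqref{Tails} and \eqref{Alt},
\begin{equation}\label{Mass}
\int_{J_j}\zeta_j\,dm\le2 .
\end{equation}
For a given type, let $\eta_j$ be the measure $\zeta_j\,dm_{k_\theta}$ on $J_j$. In both cases, Lemma \ref{LemWeak} gives
\begin{equation}\label{WeakBlock}
\eta_j(\{h>\lambda\})\le P_\theta/\lambda,\qquad\lambda>0 .
\end{equation}

\medskip\noindent\emph{Step 2: One number for each type and block.}
Let $U_\theta(s)=\overline{T_\theta}(s)-s$, so that $U_\theta\in\cW$. Put $a_j(\theta)=\hat U_\theta(c_j)\chi(c_j)$. This is measurable in $\theta$, since the concave majorant of a monotone function can be computed from chords with rational endpoints. By \eqref{QC},
\begin{equation}\label{Sandwich}
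a_j\,\xi_{c_j}\le\hat U_\theta\ \text{ on }(0,\infty),\qquad\hat v_\theta\le\hat U_\theta\le a_j\,\zeta_j\ \text{ on }J_j .
\end{equation}
We claim that
\begin{equation}\label{Post}
\omega\,\lambda\,\mu(a_j\ge\lambda)\le\VW,\qquad\lambda>0 .
\end{equation}
We may assume that $a_j\ge\lambda$ for some type. Then $\lambda\xi_{c_j}\le1$, so it defines a Wang principle. By tail concavity, $v_\theta=U_\theta$ on $[0,\delta]$. Hence every type with $a_j\ge\lambda$ accepts all layers with $S\le\delta$ under this principle. These layers correspond to an initial interval of odds, which carries the share $\omega$ of $\int\sigma\,dm$. Since $\xi_{c_j}(\sigma)/\sigma$ is non-increasing, the interval carries at least the share $\omega$ of $\int\xi_{c_j}\,dm=1$. Lemma \ref{LemLayer} now gives \eqref{Post}.

\medskip\noindent\emph{Step 3: Truncation.}
Fix $L\ge1$ and a type with $U_\theta\not\equiv0$, so that every $a_j$ is positive. Obtain $k$ from $k_\theta$ by deleting, in each block $J_j$, the layers on which $h>La_j$. By \eqref{Sandwich} and \eqref{WeakBlock},
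\[
\ip{v_\theta}{k_\theta-k}\le\sum_ja_j\,\eta_j(\{h>La_j\})\le\frac{N}{L}P_\theta .
\]
Next, $\ip{w}{k}=\sum_j\int h\One_{\{h\le La_j\}}\,d\eta_j$. Split each integral at $b_j=\omega a_j/2$. By \eqref{WeakBlock}, the upper part satisfies
\[
\int h\One_{\{b_j<h\le La_j\}}\,d\eta_j\le b_j\,\eta_j(\{h>b_j\})+\int_{b_j}^{La_j}\eta_j(\{h>\lambda\})\,d\lambda\le P_\theta\Big(1+\ln\frac{2L}{\omega}\Big).
\]
The lower part is at most
\[
G_j(\theta)=\int_{J_j}h\,\One_{\{a_j(\theta)\ge2h/\omega\}}\,\zeta_j\,dm .
\]
Therefore \eqref{Scale} gives
\begin{equation}\label{TypeBound}
P_\theta\le\Delta_\theta+\frac NLP_\theta+2\alpha\Big[NP_\theta\Big(1+\ln\frac{2L}{\omega}\Big)+\sum_jG_j(\theta)\Big].
\end{equation}
If $U_\theta\equiv0$, then $v_\theta\le0$. The gain \eqref{Gain} at a best response is non-negative, so $P_\theta=0$, and \eqref{TypeBound} holds in this case too.

\medskip\noindent\emph{Step 4: Averaging over types.}
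By \eqref{Post}, $h\,\mu(a_j\ge2h/\omega)\le\VW/2$. Together with \eqref{Mass}, this gives $\int G_j\,d\mu\le\VW\le\VC$. Integrating \eqref{TypeBound} and dividing by $\VW$, we obtain
\[
\Gamma\le\ln\frac1\alpha+\frac{N\Gamma}{L}+2\alpha N\Gamma\Big(2+\ln\frac{2L}{\omega}\Big).
\]
The choices $L=N\Gamma$ and $1/\alpha=2N\Gamma\big(2+\ln(2L/\omega)\big)$ give \eqref{Main}.

Finally, put $b=\ln(2N)+\ln\ln(e/\omega)$, so that $1\le b\le\ell+\ln10$. Since $x+y\le x(1+y)$ for $x\ge1$ and $y\ge0$, inequality \eqref{Main} implies
\[
\Gamma\le2+b+\ln\Gamma+\ln(2+b+\ln\Gamma).
\]
This gives $\Gamma=O(b)$. Substituting back gives $\Gamma\le b+2\ln b+O(1)$, with universal constants. \qed

\subsection{Proof of Theorem \ref{ThMain}(2) and Corollary \ref{CorMain}}\label{AppLow}
Let $H_n=\sum_{j=1}^n1/j$, and let $\mu$ be uniform on $\{1,\dots,n\}$. Put $a_{\theta i}=1/j$, where $j\in\{1,\dots,n\}$ is congruent to $\theta+i$ modulo $n$. This is the familiar equal-revenue pattern from the theory of bundling. It satisfies
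\begin{equation}\label{Cyc}
\sum_{i=1}^na_{\theta i}=H_n,\qquad q\,\mu(a_{\theta i}\ge q)\le\frac1n\quad\text{for all }i\text{ and }q\ge0 .
\end{equation}

Take $K=2n^2$. By Lemma \ref{LemBlocks}, $n_K\ge2n-1$. Let $f_i=\xi_{r_{2i-1}}$ for $i\le n$. Partition $(0,\infty)$ into the cells $C_i=(r_{2i-2},r_{2i}]$ for $i<n$, and $C_n=(r_{2n-2},\infty)$. By \eqref{Tails},
\[
\int_{(0,\infty)\setminus C_i}f_i\,dm\le\frac{\psi(r_{2i-2})}{\psi(r_{2i-1})}+\frac{\chi(r_{2i})}{\chi(r_{2i-1})}\le\frac2K,
\]
where the second term is absent for $i=n$.

Choose $c>0$ with $cH_nf_i\le1$ for all $i$. Define types and a coherent principle by
\[
\hat v_\theta=c\sum_ia_{\theta i}f_i,\qquad p(k)=cH_n\max_i\int f_i\,dm_k .
\]
Each $\hat v_\theta$ is a convex combination of the functions $cH_nf_i$, so $T_\theta$ is a concave distortion function. Moreover $\ip{v_\theta}{k}\le p(k)$, with equality at $k\equiv1$. Full insurance is thus a best response, and $\VC\ge cH_n$.

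On $C_i$, we have $\hat v_\theta\le ca_{\theta i}f_i+c\sum_{j\ne i}f_j$. By \eqref{Cyc}, for all $q\ge0$ and $\sigma\in C_i$,
\[
q\,\mu\big(\hat v_\theta(\sigma)\ge q\big)\le\frac cnf_i(\sigma)+c\sum_{j\ne i}f_j(\sigma).
\]
Lemma \ref{LemLayer} gives $\VD\le c(1+2n/K)=c(1+1/n)$, and Lemma \ref{LemScale} gives $\VD\ge\VW>0$. Hence
\[
\frac{\VC}{\VD}\ge\frac{n}{n+1}H_n\ge H_n-\frac12\ge\ln n .
\]

For the corollary, the upper bound is part (1) with $\delta=\omega=1$, together with $\VW\le\VD$. For the lower bound with large $D=D(X)$, apply part (2) with $n=\lfloor D/(6\ln D)\rfloor$. Bounded values of $D$ are absorbed by the constant. \qed

\subsection{Proof of Theorem \ref{ThAll}}\label{AppAll}
(1) Let $\Pi$ be an optimal coherent principle. We have $0\le P_\theta\le M$ and $\hat w\le1$. By Lemma \ref{LemWeak},
\[
\ip{w}{k_\theta}\le\int_0^1\min\{M,P_\theta/\lambda\}\,d\lambda=P_\theta\ln\frac{eM}{P_\theta},
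\]
where the right side is $0$ if $P_\theta=0$. The function $x\ln(eM/x)$ is concave. Thus \eqref{Scale} with $k=k_\theta$, followed by Jensen's inequality, gives
\[
\Gamma\le\ln(1/\alpha)+2\alpha\Gamma\ln(eM/\VC).
\]
Take $1/\alpha=2\Gamma\ln(eM/\VC)$.

\medskip
(2) For the uniform loss we index layers by $s=1-y$. Let $n\ge2$, $K=5n^2+1$ and $c=K^{-8n}$. For $i\le n$, put
\[
s_i=K^{-2i},\qquad l_i=K^{i-4n},\qquad h_i=K^{-i-4n},\qquad E_i=[s_i,s_i+l_i].
\]
Then $h_il_i=c$ and $l_i\le s_i/K$, so the intervals $E_i$ are disjoint. Let
\[
b_i(s)=\min\{h_i,\operatorname{dist}(s,[0,1]\setminus E_i)\},\qquad v_\theta=\sum_ia_{\theta i}b_i,
\]
with $a_{\theta i}$ and $\mu$ as in \eqref{Cyc}. Each $v_\theta$ is non-negative and $1$-Lipschitz, and vanishes at $0$ and $1$. So $T_\theta$ is a weakly risk-averse distortion function. We have $\int b_i=c-h_i^2\in[c(1-K^{-2}),c]$. By Lemma \ref{LemLayer} and \eqref{Cyc}, $\VD\le c$.

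Define
\[
W_i(s)=h_i\min\Big\{\frac{s}{s_i},\frac{1-s}{1-s_i-l_i}\Big\},\qquad z(k)=\max_i\ip{W_i}{k},\qquad p(k)=\Big(1-\frac1n\Big)H_n\,z(k).
\]
Since $H_nW_i\in\cW$, this is the margin of a coherent principle. Since $W_i\ge b_i$, the gain of any type from any $k$ is at most $H_nz(k)/n$.

The integral of $W_i$ over $E_j$ is at most $c(1+1/K)$ if $j=i$, at most $cK^{j-i}$ if $j<i$, and at most $2cK^{i-j}$ if $j>i$. Hence the indicator $k_0$ of $\bigcup_jE_j$ satisfies $z(k_0)\le c(1+4/(K-1))$. The gain of every type from $k_0$ is therefore at least
\[
cH_n\Big[1-K^{-2}-\Big(1-\frac1n\Big)\Big(1+\frac4{K-1}\Big)\Big]\ge cH_n\Big(\frac1n-\frac1{n^2}\Big).
\]
So every best response has $z(k)\ge c(1-1/n)$. No margin exceeds the total gain, and we conclude that
\[
(1-1/n)^2\,cH_n\le\VC\le cH_n .
\]
Thus $\VC/\VD\ge\ln n-O(1)$, while $\Lambda=\ln n+\ln\ln n+O(1)$. \qed

\subsection{Proof of Theorem \ref{ThCvx}}\label{AppCvx}
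By hypothesis, $S$ is not almost everywhere constant on $Y$. So the support of $m$ contains two points $r<r'$. The continuous function $\xi_{r'}/\xi_r$ takes different values at these points, so $\xi_r$ and $\xi_{r'}$ are linearly independent in $L^1(m)$. Put
\[
z(k)=\Big(\int\xi_r\,dm_k,\ \int\xi_{r'}\,dm_k\Big)\in[0,1]^2 .
\]
The range of $z$ is convex, contains $0$, and spans $\mathbb R^2$. It therefore contains a closed disc with centre $z_0$ and radius $R\in(0,1/2]$.

Fix $n\ge1$ and put $\gamma=R/(5n^2)$. Number the pairs $(l,j)\in\{1,\dots,n^2\}\times\{1,\dots,n\}$ in lexicographic order by $i=1,\dots,n^3$, and set
\[
x_i=\Big(\cos\frac jn,\ \sin\frac jn\Big),\qquad z_i=z_0+R\Big(\frac12+\frac{l}{2n^2}\Big)x_i .
\]
Then
\begin{equation}\label{Gap}
x_i\cdot(z_i-z_{i'})\ge\gamma\qquad\text{for }i'<i .
\end{equation}
Indeed, the left side is at least $R/(2n^2)$ if the values of $l$ differ. Otherwise it is at least $\frac R2(1-\cos\frac1n)\ge\gamma$.

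Let $h_{i+1}=2h_i/\gamma$, with $h_1>0$ so small that each
\[
\hat v_i=h_i\,x_i\cdot(\xi_r,\xi_{r'})
\]
is at most $1$. Then each $T_i$ is a concave distortion function. The coordinates of every $x_i$ lie in $[1/(2n),1]$, so $T_i\le T_{i+1}$. Give type $i$ the probability $b/h_i$, where $b$ is a normalizing constant. Since $h_{i+1}\ge2h_i$, we have $q\,\mu(h_\theta\ge q)\le2b$ for all $q\ge0$. Since $\hat v_i\le h_i(\xi_r+\xi_{r'})$, Lemma \ref{LemLayer} gives $\VD\le4b$. The loading $v_1$ shows that $\VD>0$.

Put $u_i=h_i(x_i\cdot z_i-\gamma)$, which is non-negative because $x_i\cdot z_i\ge R/2$. Then
\[
\Pi(Z)=\max\Big\{\E[Z],\ \max_i\big(\rho_{T_i}(Z)-u_i\big)\Big\}
\]
is a convex premium principle. Its margin is
\[
p(k)=\max\Big\{0,\ \max_ih_i\big[x_i\cdot(z(k)-z_i)+\gamma\big]\Big\}.
\]
Suppose that $z(k)=z_i$. The terms with a larger index are non-positive by \eqref{Gap}. Those with a smaller index are at most $(2R+\gamma)h_{i-1}\le2h_{i-1}=\gamma h_i$. Hence $p(k)=\gamma h_i$, and type $i$ gains $u_i$ from $k$. By the definition of $\Pi$, no contract gives this type more than $u_i$. Thus $k$ is a best response, and
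\[
\frac{\VX}{\VD}\ge\frac{b\gamma n^3}{4b}=\frac{Rn}{20}.
\]
The radius $R$ does not depend on $n$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{ThPO}}\label{AppPO}
By Helly's theorem and dominated convergence, the functions $W\circ S$ with $W\in\cW$ form a compact convex subset of $L^2(Y)$. Given a coherent principle, we may therefore take $\cH$ compact and convex without changing $p$. The feasible set of $k$ is convex and weakly compact.

Let $k^*$ be an equilibrium best response. It maximizes $\min_{W\in\cH}\ip{v-W}{k}$. By the minimax theorem of \citet{Sion58}, there is $W^*\in\cH$ such that $(k^*,W^*)$ is a saddle point of $\ip{v-W}{k}$. So $k^*$ is a best response to the loading $W^*$, and $\ip{W^*}{k^*}=p(k^*)$. The same contract thus arises under a Wang principle. Since Wang principles are coherent, the first assertion follows.

Now impose Assumption \ref{Cont}. Every open interval in $(0,1)$ then corresponds to a set of layers of positive length. Let $O=\{v>0\}$, an open subset of $(0,1)$, and let $W\in\cW$ be an equilibrium loading. A non-zero element of $\cW$ is continuous and strictly positive on $(0,1)$.

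\medskip
(1) The stated property is equivalent to $\VW=\ip{v^+}{1}$. This holds if $T$ is concave, with $W=v$, and it is trivial if $v\le0$. Conversely, suppose that it holds and that $O\ne\emptyset$. By Lemma \ref{LemLayer} and continuity, $W=v$ on $O$. A boundary point $t\in(0,1)$ of $O$ would satisfy $0=v(t)=W(t)>0$. Hence $O=(0,1)$, and $v=W$ is concave.

\medskip
(2) A small multiple of $\min\{s,1-s\}$ earns a positive profit, so $W\ne0$. By hypothesis, $O$ has a boundary point $t\in(0,1)$. There $W(t)>0=v(t)$. Hence $0<v<W$ on some open interval near $t$. The corresponding layers are not bought, although insuring them would raise the total gain. \qed

\subsection{Proof of Theorem \ref{ThISS}}\label{AppISS}
We have
\[
(1-s)^2\varphi'(s)=T(s)+(1-s)T'(s)-1 .
\]
The right side compares the tangent to $T$ at $s$ with $T$ at the point $1$. It is positive near $0$, strictly decreasing on $(0,t_0]$, and negative on $[t_0,1)$ by strict convexity. So it has a single zero $t_*<t_0$. Since $\varphi(0)=0$ and $\varphi(1-)=1-T'(1-)<0$, the function $\varphi$ has the stated shape. The tangent at $t_*$ passes through $(1,1)$ and lies above $T$, which gives the stated form of $\overline T$.

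Each $g_\tau$ is a concave distortion function, and $\{s\in(0,1):g_\tau(s)\le T(s)\}=(0,\tau]$. On that interval,
\[
g_\tau(s)-s=(1-s)\min\{\varphi(s),\varphi(\tau)\}.
\]
So $g_\tau$ earns $\Phi(\tau)$, and $\Phi(t_*)>0=\Phi(t_1)$. In particular, no maximizer equals $t_1$.

Let $W\in\cW$ earn a positive profit, and put $Z=\{s\in(0,1):W(s)\le v(s)\}$. Since $W>0$ on $(0,1)$, the set $Z$ has a largest element $\tau'<t_1$. Let $\tau=\max\{\tau',t_*\}$. Since $W(s)/(1-s)$ is non-decreasing, every $s\in Z$ satisfies
\[
\frac{W(s)}{1-s}\le\min\{\varphi(s),\varphi(\tau')\}\le\min\{\varphi(s),\varphi(\tau)\}.
\]
A best response buys only layers with $S\in Z\subseteq(0,\tau]$. Its margin is therefore at most $\Phi(\tau)$, and equality requires it to buy almost all layers with $S\le\tau$ in full. Together with Theorem \ref{ThPO}, this identifies the equilibrium contracts.

Finally, let the density of $X$ be at most $\bar f$, and put $\tau=t_*+\eta$ with $\eta>0$ small. The layers with $t_*<S\le\tau$ have total length at least $\eta/\bar f$. Hence
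\[
\Phi(\tau)-\Phi(t_*)\ge(1-\tau)\,\varphi(\tau)\,\frac{\eta}{\bar f}-M\big(\varphi(t_*)-\varphi(\tau)\big).
\]
Since $\varphi'(t_*)=0$, the right side is positive for small $\eta$. Thus every maximizer $\tau$ exceeds $t_*$. The policyholder's gain is then
\[
\int_Y(1-S(y))\big(\varphi(S(y))-\varphi(\tau)\big)^+\,dy>0 .
\]
This completes the proof. \qed

%============================================
\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{AB06}
Aliprantis, C.~D. and K.~C. Border (2006): \emph{Infinite Dimensional Analysis}, 3rd ed., Springer.

\bibitem[Andraos and Ghossoub(2026)]{AG26}
Andraos, M. and M. Ghossoub (2026): ``Implementability in insurance markets with adverse selection,'' arXiv:2609.31959.

\bibitem[Andraos et~al.(2026)]{AGLS26}
Andraos, M., M. Ghossoub, B. Li, and B. Shi (2026): ``Stackelberg equilibria in monopoly insurance markets with probability weighting,'' arXiv:2602.16401.

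\bibitem[Artzner et~al.(1999)]{ADEH99}
Artzner, P., F. Delbaen, J.-M. Eber, and D. Heath (1999): ``Coherent measures of risk,'' \emph{Mathematical Finance}, 9, 203--228.

\bibitem[Assa(2015)]{Assa15}
Assa, H. (2015): ``On optimal reinsurance policy with distortion risk measures and premiums,'' \emph{Insurance: Mathematics and Economics}, 61, 70--75.

\bibitem[Boonen and Ghossoub(2023)]{BG23}
Boonen, T.~J. and M. Ghossoub (2023): ``Bowley vs.\ Pareto optima in reinsurance contracting,'' \emph{European Journal of Operational Research}, 307, 382--391.

\bibitem[Boonen and Zhang(2022)]{BZ22}
Boonen, T.~J. and Y. Zhang (2022): ``Bowley reinsurance with asymmetric information: A first-best solution,'' \emph{Scandinavian Actuarial Journal}, 2022, 532--551.

\bibitem[Briest et~al.(2015)]{BCKW15}
Briest, P., S. Chawla, R. Kleinberg, and S.~M. Weinberg (2015): ``Pricing lotteries,'' \emph{Journal of Economic Theory}, 156, 144--174.

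\bibitem[Chan and Gerber(1985)]{CG85}
Chan, F.-Y. and H.~U. Gerber (1985): ``The reinsurer's monopoly and the Bowley solution,'' \emph{ASTIN Bulletin}, 15, 141--148.

\bibitem[Chawla et~al.(2022)]{CRTT22}
Chawla, S., R. Rezvan, Y. Teng, and C. Tzamos (2022): ``Pricing ordered items,'' \emph{Proceedings of STOC 2022}; arXiv:2106.04704.

\bibitem[Chawla et~al.(2019)]{CTT19}
Chawla, S., Y. Teng, and C. Tzamos (2019): ``Buy-many mechanisms are not much better than item pricing,'' \emph{Proceedings of EC 2019}; arXiv:1902.10315.

\bibitem[Cheung et~al.(2019)]{CYZ19}
Cheung, K.~C., S.~C.~P. Yam, and Y. Zhang (2019): ``Risk-adjusted Bowley reinsurance under distorted probabilities,'' \emph{Insurance: Mathematics and Economics}, 86, 64--72.

\bibitem[Deprez and Gerber(1985)]{DG85}
Deprez, O. and H.~U. Gerber (1985): ``On convex principles of premium calculation,'' \emph{Insurance: Mathematics and Economics}, 4, 179--189.

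\bibitem[Gershkov et~al.(2023)]{GMSZ23}
Gershkov, A., B. Moldovanu, P. Strack, and M. Zhang (2023): ``Optimal insurance: Dual utility, random losses, and adverse selection,'' \emph{American Economic Review}, 113, 2581--2614.

\bibitem[Ghossoub et~al.(2025)]{GLS25}
Ghossoub, M., B. Li, and B. Shi (2025): ``Optimal insurance in a monopoly: Dual utilities with hidden risk attitudes,'' arXiv:2504.01095.

\bibitem[Ghossoub and Zhu(2024)]{GZ24}
Ghossoub, M. and M.~B. Zhu (2024): ``Stackelberg equilibria with multiple policyholders,'' \emph{Insurance: Mathematics and Economics}, 116, 189--201.

\bibitem[Gogatishvili and Pick(2003)]{GP03}
Gogatishvili, A. and L. Pick (2003): ``Discretization and anti-discretization of rearrangement-invariant norms,'' \emph{Publicacions Matem\`atiques}, 47, 311--358.

\bibitem[Hart and Nisan(2019)]{HN19}
Hart, S. and N. Nisan (2019): ``Selling multiple correlated goods: Revenue maximization and menu-size complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029.

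\bibitem[Jouini et~al.(2006)]{JST06}
Jouini, E., W. Schachermayer, and N. Touzi (2006): ``Law invariant risk measures have the Fatou property,'' \emph{Advances in Mathematical Economics}, 9, 49--71.

\bibitem[Kusuoka(2001)]{Kus01}
Kusuoka, S. (2001): ``On law invariant coherent risk measures,'' \emph{Advances in Mathematical Economics}, 3, 83--95.

\bibitem[Sion(1958)]{Sion58}
Sion, M. (1958): ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Svindland(2010)]{Svi10}
Svindland, G. (2010): ``Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$,'' \emph{Mathematics and Financial Economics}, 3, 39--43.

\bibitem[Tversky and Kahneman(1992)]{TK92}
Tversky, A. and D. Kahneman (1992): ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{Journal of Risk and Uncertainty}, 5, 297--323.

\bibitem[Wang(1996)]{Wang96}
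Wang, S. (1996): ``Premium calculation by transforming the layer premium density,'' \emph{ASTIN Bulletin}, 26, 71--92.

\end{thebibliography}

\end{document}
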